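# Consensus Times of Fuzzy Opinion Networks with Unequal Confidence Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bounded confidence fuzzy opinion network of L.-X. Wang, $n$ investors average their expected prices and their positive uncertainties with those of their neighbors. Wang proved finite-time convergence, with no bound on the time, when all investors share one confidence threshold. We prove that under the global and external reference schemes, consensus is reached in finite time for arbitrary thresholds $d_i\in(0,1)$. For every $\varepsilon\in(0,1]$ it takes at most $(1+\varepsilon)/\beta+(\ln 8nR)^{O(1/\varepsilon^2)}$ steps. Here $\beta=b\sqrt{\ln(1/\max_i d_i)}$, $b$ is the gain of the uncertainty input, and $R$ measures the initial spread of opinions relative to the smallest initial uncertainty. The leading term $1/\beta$ is best possible. We also give a bound, linear in $n$, that is independent of the initial condition. Under the local reference scheme with equal thresholds, the network stops within $3(3n^2)^n$ steps for all parameters and initial conditions. Under that scheme with unequal thresholds, three investors can oscillate forever.

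## I. Introduction

Investors revise their price expectations by talking to one another, and an investor who is unsure listens to a wider range of views. Fuzzy opinion networks, introduced by Wang and Mendel [14], describe this by letting every opinion carry its own uncertainty. Wang [12] used such a network to drive a stock price model. Will the investors come to agree, and how long will it take?

The main convergence results of [12], Theorems 2–4, answer the first question when all investors have the same threshold. If uncertainty is measured against the average of one's neighbors, the investors split into groups in finite time. If it is measured against the global average or an external signal, they reach consensus in finite time. The proofs use the stabilization theorem of Lorenz [7], which requires mutual influence and gives no time bound. Simulations in [12] suggest that the consensus time hardly depends on the number of investors. The later paper [13] studies a different question, the speed at which followers approach a leader. We know of no earlier bound on the times in Theorems 2–4 of [12], and of no extension of those theorems to arbitrary thresholds in $(0,1)$.

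Much more is known about the Hegselmann–Krause (HK) model [5], in which confidence radii are fixed. With equal radii on the line, it stops within $O(n^3)$ steps [1], [10], and Ye and Goel [15] recently showed that this order is attained. With unequal radii, convergence was a long-standing conjecture [9] until Etesami and Touri [4] found a periodic orbit with six agents. Proskurnikov and Zabarianska [11] showed that three agents always converge. Confidence bounds that adapt by a different rule are studied in [6].

We show that a common reference signal rules out both oscillation and slow convergence in $n$. Consensus occurs for arbitrary thresholds in $(0,1)$, and the number of investors enters our main bound only through an additive polylogarithmic term. For the local scheme we bound the stopping time when the thresholds are equal, and we show that this assumption cannot be dropped.

Section II recalls the model and Section III states the results. Section IV applies them to the price equation, Section V gives the examples that show their limits, and Section VI concludes. The upper bounds are proved in the Appendix.

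## II. The Basics of the Model

There are $n\ge2$ investors. At time $t$, investor $i$ holds a Gaussian fuzzy opinion with center $x_i(t)\in\mathbb R$ (the expected price) and standard deviation $\sigma_i(t)>0$ (the uncertainty). Investor $i$ listens to $j$ when the closeness $\exp(-|x_i-x_j|^2/(\sigma_i+\sigma_j)^2)$ is at least a threshold $d_i\in(0,1)$. Put $r_i=\sqrt{\ln(1/d_i)}$. By Theorem 1 of [12], the dynamics take the following form.

**Definition 1:** The *bounded confidence fuzzy opinion network* (BCFON) is the system

$$N_i(t)=\{j:\ |x_i(t)-x_j(t)|\le r_i(\sigma_i(t)+\sigma_j(t))\},\tag{1}$$

$$x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),\tag{2}$$

$$\sigma_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\sigma_j(t)+u_i(t+1).\tag{3}$$

With a constant $b>0$, the uncertainty input follows one of three schemes:

(a) *Local Reference:* $u_i(t+1)=b|x_i(t)-x_i(t+1)|$.

(b) *Global Reference:* $u_i(t+1)=b|x_i(t)-\frac1n\sum_jx_j(t)|$.

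(c) *External Reference:* $u_i(t+1)=b|x_i(t)-g(t)|$ for a real signal $g$. ∎

Every trajectory of scheme (b) or (c) satisfies, for some real sequence $g$,

$$u_i(t+1)\ge b|x_i(t)-g(t)|\qquad\text{for all } i,t.\tag{4}$$

Our upper bounds for these two schemes use nothing else about the input.

**Definition 2:** The *consensus time* $T_c$ is the first $t$ at which all $x_i(t)$ are equal. With $r=\min_ir_i$, define

$$\beta=br,\qquad R=\max\Big\{1,\ \frac{\max_ix_i(0)-\min_ix_i(0)}{r\min_i\sigma_i(0)}\Big\},\qquad \Lambda=\ln(8nR).\tag{5}$$ ∎

From time $T_c$ on, all investors are neighbors and hold a constant opinion $x_\infty$. Under schemes (b) and (c), their uncertainties therefore agree from time $T_c+1$ on. The common uncertainty is constant under (b), and grows by $b|x_\infty-g(t)|$ at step $t$ under (c). Thus $T_c<\infty$ implies all the conclusions of Theorems 3 and 4 of [12].

## III. Convergence Results

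Our main result removes the equal-threshold assumption for Global and External Reference and identifies the leading term of the worst-case consensus time.

**Theorem 1:** Consider the BCFON (1)–(3) with arbitrary thresholds $d_i\in(0,1)$ and an input satisfying (4), in particular with Global or External Reference. There is an absolute constant $C$ such that:

(a) The consensus time satisfies

$$T_c\le \frac{20}{\beta}+C\Lambda^7.\tag{6}$$

(b) For every $\varepsilon\in(0,1]$,

$$T_c\le\frac{1+\varepsilon}{\beta}+\Lambda^{C/\varepsilon^2}.\tag{7}$$

(c) Conversely, let $n\ge2$, $b>0$, $d\in(0,1)$ and $R\ge2$ be given, and let all $d_i=d$. There is an initial condition with this value of $R$ for which

$$T_c=\Big\lceil\frac{1-2/R}{\beta}\Big\rceil+1,\tag{8}$$

both under Global Reference and under External Reference with a suitable constant signal. ∎

Parts (a) and (b) are proved in the Appendix, and part (c) in Example 1. Together they show that the worst-case consensus time for given $n,\beta,R$ is

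$$\frac{1+o(1)}{b\sqrt{\ln(1/\max_id_i)}}$$

whenever $\beta\to0$, $R\to\infty$ and $\ln\Lambda=o(\ln(1/\beta))$. This allows $n$ and $R$ to grow faster than every power of $1/\beta$.

The difficulty is that the input is evaluated at an investor's old opinion. An investor near $g(t)$ receives almost no input, yet may jump far away in the same step, and his own weight in the average may be as small as $1/n$. We trace an opinion backward in time by a random walk. A packing lemma shows that along nearly every path of low uncertainty, most investors give a substantial weight to neighbors at least as close to $g(t)$ as themselves. That weight replaces $1/n$.

The next bound is weaker in $n$ and $\beta$, but it does not involve the initial condition.

**Theorem 2:** Consider the BCFON (1)–(3) with arbitrary thresholds $d_i\in(0,1)$ and an input satisfying (4). For every initial condition,

$$T_c\le\frac{18n}{\beta}+\frac{18}{\beta^2}+3.\tag{9}$$ ∎

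The proof is in the Appendix. Bounds (6), (7) and (9) remain true, with the same proofs, if the $r_i$ vary in time and stay at least $r>0$.

For Local Reference, we make Theorem 2 of [12] uniform in all the data.

**Theorem 3:** Consider the BCFON (1)–(3) with Local Reference and equal thresholds $d_i=d\in(0,1)$. For all $b$, $d$ and initial conditions, the opinions and uncertainties are constant from time $3(3n^2)^n$ on. The investors then form groups. Members of a group have the same opinion and uncertainty, and no two groups are connected. ∎

The proof is in the Appendix. No bound in terms of $n$ alone can be of smaller order than $n^3$. To see this, take the chain of [15], which has HK radius $1$ and some spread $D$, and put $\sigma_i(0)=1/(2r)$. Then $1\le r(\sigma_i(t)+\sigma_j(t))\le1+2rbDt$. Only finitely many distances greater than $1$ occur before the HK trajectory stops, so for small $b$ the BCFON follows that trajectory until then.

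In contrast to Theorems 1 and 2, Theorem 3 needs equal thresholds.

**Theorem 4:** Consider the BCFON (1)–(3) with Local Reference, $n=3$ and any $b>0$.

(a) For any two different numbers $d,d'\in(0,1)$, there is a trajectory with thresholds in $\{d,d'\}$ whose opinions never become constant.

(b) There are thresholds in $(0,1)$ and an initial condition for which the opinions have minimal period three. ∎

Examples 2 and 3 prove this theorem.

## IV. Consequences for the Price Dynamic Model

For positive expected prices, the price in [12] evolves by

$$\ln p_{t+1}=\ln p_t+\sum_{i=1}^n\frac{a_i(\ln x_i(t)-\ln p_t)}{\sigma_i(t)}+\epsilon_t,\tag{10}$$

where $a_i>0$ and the noise $\epsilon_t$ has mean zero. The Real Price Reference of [12] is the choice $g(t)=p_t$. Since Theorems 1 and 2 apply to each trajectory separately, their upper bounds hold for every realization of the noise.

Under Global Reference, let $\sigma_\infty$ be the final uncertainty and let $A=\sum_ia_i/\sigma_\infty$. For $t>T_c$, equation (10) gives

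$$\mathbb E\ln p_{t+1}-\ln x_\infty=(1-A)(\mathbb E\ln p_t-\ln x_\infty).$$

Hence $\mathbb E\ln p_t\to\ln x_\infty$ if $A<2$. This extends Theorem 5(b) of [12] to unequal thresholds.

## V. Examples

**Example 1** (Two camps): Let all $d_i=d$. Place two nonempty groups at $0$ and at $D=Rrs$, with all uncertainties equal to $s>0$. Use Global Reference or a constant signal in $[0,D]$. Until the groups connect, nobody moves, and the uncertainties of the two groups add up to $2s+bDt$. They connect at the first $t$ with $r(2s+bDt)\ge D$, and consensus follows one step later. This proves (8). ∎

The value $1/\beta$ is also close to the simulated times in Table 2 of [12]:

| $(b,d)$ | $1/\beta$ | Mean time in [12], $n=60$ |
|---|---|---|
| $(0.05,\,0.99)$ | 199.5 | 191.23 |
| $(0.1,\,0.95)$ | 44.2 | 40.76 |
| $(0.45,\,0.85)$ | 5.5 | 6.46 |

This is only an illustration, since our additive terms are far too large to be informative at these parameter values.

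**Example 2** (No finite-time convergence): We adapt a familiar three-agent HK configuration (see [9], [11]). Let $r'<r''$ correspond to the two thresholds, and choose $s$ with $2r's<1<2r''s$. Choose $\delta>0$ so small that

$$r'(2s+b\delta)<1-\delta,\qquad 1+\delta\le2r''s.$$

Take $r_1=r_2=r'$, $r_3=r''$, $x(0)=(-1,1,\delta)$ and all $\sigma_i(0)=s$, with Local Reference. By induction, investors 1 and 2 listen only to themselves, investor 3 listens to everybody, and

$$x_3(t)=\delta3^{-t},\qquad \sigma_3(t)=s+2b\delta t3^{-t}\in[s,s+b\delta].$$

This proves Theorem 4(a). ∎

**Example 3** (A cycle): Use Local Reference with $r_1=r_2=1/(2b)$ and $r_3=3/b$. Let $x_1=0$, $x_2=289$ and $\sigma_1=\sigma_2=2b$. Investor 3 moves as follows.

| $t \bmod 3$ | $x_3$ | $289-x_3$ | $\sigma_3/b$ | $r_3(\sigma_3+2b)$ | $N_3$ |
|---|---|---|---|---|---|
| 0 | 136 | 153 | 46 | 144 | $\{1,3\}$ |
| 1 | 68 | 221 | 92 | 282 | $\{1,2,3\}$ |
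| 2 | 119 | 170 | 83 | 255 | $\{1,2,3\}$ |

The opinion updates are $136/2=68$, $(68+289)/3=119$ and $(119+289)/3=136$. The uncertainty updates, in units of $b$, are $48/2+68=92$, $96/3+51=83$ and $87/3+17=46$. Investors 1 and 2 never listen beyond distance $47$, so their states stay fixed. This proves Theorem 4(b). ∎

One agent moving among stationary ones is also the pattern of the multidimensional HK cycles in [11]. Here the cycle is sustained by the changing uncertainty, since three HK agents always converge [11]. All three examples can be translated to make the opinions positive.

## VI. Concluding Remarks

When uncertainty is measured against a common signal, investors with arbitrary thresholds in $(0,1)$ reach consensus. In the regime described after Theorem 1, the worst-case time is determined to first order by $b$ and the largest threshold. When uncertainty is measured locally, unequal thresholds can destroy convergence.

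Two questions remain open. We do not know whether the additive term in (7) can be made independent of $n$ and $R$. We also do not know whether the bound in Theorem 3 can be replaced by a polynomial in $n$.

## Appendix

**Normalization for Theorems 1 and 2.** Fix a trajectory and let $s=\min_i\sigma_i(0)$. Divide the opinions and $g$ by $rs$, the uncertainties and inputs by $s$, and each $r_i$ by $r$. Equations (1)–(3) are preserved, and now

$$r_i\ge1,\qquad\sigma_i(0)\ge1,\qquad u_i(t+1)\ge\beta|x_i(t)-g(t)|.\tag{A1}$$

All opinions stay in a closed interval $J$ of length $R$. Replacing $g(t)$ by the nearest point of $J$ preserves (A1), so we assume $g(t)\in J$.

**Proof of Theorem 1(a), (b):** For every convex function $h$, Jensen's inequality gives

$$\sigma_j(t+1)-h(x_j(t+1))\ge\frac1{|N_j(t)|}\sum_{v\in N_j(t)}\big[\sigma_v(t)-h(x_v(t))\big]+\beta|x_j(t)-g(t)|.\tag{A2}$$

A *floor* is a finite sum

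$$L(x)=\ell+\sum_p\theta_p|x-c_p|,\qquad \ell\ge\tfrac14,\quad\theta_p\ge0,\quad c_p\in J,$$

whose *slope* $\theta=\sum_p\theta_p$ is positive. A floor is convex and $\theta$-Lipschitz. With $c=\sum_p\theta_pc_p/\theta\in J$, it satisfies

$$L(x)\ge\theta|x-c|,\qquad L(x)+L(y)\ge\theta|x-y|.\tag{A3}$$

We call $L$ *valid* at time $t$ if $\sigma_i(t)\ge L(x_i(t))$ for all $i$. By (A2), a valid floor stays valid. If a floor valid at time $t$ has $\theta\ge1$ or $\min_JL\ge R/2$, then all investors are neighbors and $T_c\le t+1$. We shall raise a valid floor until this happens.

Given $L$, call investor $v$ *tight* at time $t$ if $\sigma_v(t)\le2L(x_v(t))$. Define

$$S_j(t)=\{v\in N_j(t):\ |x_v(t)-g(t)|\le|x_j(t)-g(t)|\}.$$

This set contains $j$.

**Lemma 1:** If $L$ is valid and $v$ is tight at time $t$, then

$$\sum_{j:\ v\in N_j(t)}\frac1{|S_j(t)|}\le K:=42\Lambda^2.$$

*Proof.* We omit $t$. Suppose $v\in N_j$. By tightness, the Lipschitz property and validity, $\sigma_v\le2\sigma_j+2\theta|x_j-x_v|$. Hence

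$$|x_j-x_v|\le3r_j\sigma_j+2r_j\theta|x_j-x_v|.$$

If $r_j\theta\le1/4$, this gives $|x_j-x_v|\le6r_j\sigma_j$. Otherwise (A3) gives $|x_j-c|\le4r_j\sigma_j$. Since also $r_j\sigma_j\ge1/4$, in both cases there is $y_j\in\{x_v,c\}$ with

$$1+|x_j-y_j|\le10r_j\sigma_j.$$

Classify these investors $j$ by the point $y_j$, by whether $x_j\ge y_j$, and by the integer $h\ge0$ such that $1.1^h\le1+|x_j-y_j|<1.1^{h+1}$. The number of classes is at most

$$4\Big(1+\frac{\ln(1+R)}{\ln1.1}\Big)\le42\Lambda.$$

If $j$ and $j'$ are in the same class, then $|x_j-x_{j'}|\le0.1\cdot1.1^h\le r_j\sigma_j$, so $j'\in N_j$. Order a class by increasing $|x_j-g|$. Its $a$-th member has $|S_j|\ge a$. Each class therefore contributes at most $1+\ln n\le\Lambda$ to the sum. ∎

Fix an integer $q\ge2$ and numbers $\alpha,\eta>0$ with $\gamma:=1-\alpha-\eta>0$. Put

$$M=(eK)^{q/\alpha},\qquad k=\lceil2qM\Lambda/\eta^2\rceil,\qquad m=qk.$$

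A *block* consists of $m$ consecutive times $t_0\le t<t_1=t_0+m$. Sort the values of $g$ in the block as $g_1\le\dots\le g_m$. Put $z_p=g_{pk}$ for $1\le p<q$, and define

$$f(x)=\gamma\beta k\sum_{p=1}^{q-1}|x-z_p|.$$

**Lemma 2:** Let $L$ be valid at time $t_0$. Let $\lambda\in(0,1]$ satisfy $\lambda f\le L$ on $J$, and put $\kappa=\lambda\gamma\beta k(q-1)$. Then, for every $i$,

$$\sigma_i(t_1)\ge L(x_i(t_1))+\lambda f(x_i(t_1))-\kappa/4.$$

*Proof.* Put $z_0=-\infty$ and $z_q=+\infty$. Split the block into sets $A_1,\dots,A_q$ of $k$ times each, so that $z_{p-1}\le g(t)\le z_p$ for $t\in A_p$. Let $\phi_p(x)$ be the distance from $x$ to the interval between $z_{p-1}$ and $z_p$. These functions are convex and nonnegative, and

$$f=\gamma\beta k\sum_{p=1}^q\phi_p,\qquad \phi_p(x)\le|x-g(t)|\quad(t\in A_p).\tag{A4}$$

*Step 1: a backward walk.* We use the standard random walk representation of repeated averaging. The trajectory remains fixed, and only the walk is random. Let $Z_{t_1}=i$. For $t=t_1-1,\dots,t_0$, given $Z_{t+1}=j$, choose $Z_t$ uniformly in $N_j(t)$ and put

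$$\omega_t=\frac{|N_j(t)|}{|S_j(t)|}\ge1,\qquad \xi_t=\omega_t\mathbf 1\{Z_t\in S_j(t)\}.$$

Write $X_t=x_{Z_t}(t)$, and let $\mathbb E_t$ denote expectation given $Z_{t+1},\dots,Z_{t_1}$. Then $\mathbb E_t\xi_t=1$ and $\mathbb E_t\xi_t^2=\omega_t$. For $t\in A_p$, (A4) and the definition of $S_j(t)$ give

$$\mathbb E_t[\xi_t\phi_p(X_t)]=\frac1{|S_j(t)|}\sum_{v\in S_j(t)}\phi_p(x_v(t))\le|x_j(t)-g(t)|.\tag{A5}$$

*Step 2: a supermartingale.* For $t_0\le t\le t_1$ define

$$f_t=\lambda\beta\sum_{p=1}^q\Big(\gamma k-\sum_{t'\in A_p,\ t'\ge t}\xi_{t'}\Big)_+\phi_p,\qquad Y_t=\sigma_{Z_t}(t)-L(X_t)-f_t(X_t).$$

Each $f_t$ is convex and is determined by $Z_t,\dots,Z_{t_1}$. We have $0\le f_t\le f_{t_1}=\lambda f$, and $f_{t+1}\le f_t+\beta\xi_t\phi_p$ for $t\in A_p$. Apply (A2) with $h=L+f_{t+1}$, and then (A5). This gives

$$Y_{t+1}\ge\mathbb E_tY_t-\beta\,\mathbb E_t[\xi_t\phi_p(X_t)]+\beta|x_j(t)-g(t)|\ge\mathbb E_tY_t.$$

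Let $G$ be the event that $Z_t$ is tight at time $t$ for all $t_0\le t<t_1$. On $G$ put $\tau=t_0$. Otherwise let $\tau$ be the largest time in the block at which $Z_t$ is not tight. This is a bounded stopping time for the backward walk, so $Y_{t_1}\ge\mathbb EY_\tau$.

Outside $G$ we have $Y_\tau\ge L(X_\tau)-\lambda f(X_\tau)\ge0$. On $G$, validity gives $Y_\tau\ge-f_{t_0}(X_{t_0})\ge-\kappa R$. Moreover $f_{t_0}=0$ outside the event

$$B=\Big\{\sum_{t\in A_p}\xi_t<\gamma k\ \text{ for some }p\Big\}.$$

Thus $Y_{t_1}\ge-\kappa R\,\mathbb P(G\cap B)$. It remains to prove $\mathbb P(G\cap B)\le1/(4R)$.

*Step 3: few of the $\omega_t$ are large.* The probability of a path, multiplied by $\prod_t\omega_t$, equals $\prod_t|S_{Z_{t+1}}(t)|^{-1}$. Sum this over the paths in $G$, dropping the restriction $Z_{t_1}=i$. Sum first over $Z_{t_1}$, then over $Z_{t_1-1}$, and so on. By Lemma 1, each of the first $m$ summations contributes a factor of at most $K$. There are at most $n$ choices of $Z_{t_0}$. Hence

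$$\mathbb E\Big[\mathbf 1_G\prod_t\omega_t\Big]\le nK^m.$$

Since all $\omega_t\ge1$ and $m\ge\Lambda$, Markov's inequality yields

$$\mathbb P\big(G\text{ and }\#\{t:\omega_t>M\}\ge\alpha k\big)\le nK^mM^{-\alpha k}=ne^{-m}\le\frac1{8R}.\tag{A6}$$

*Step 4: concentration.* Put $\xi'_t=\xi_t$ if $\omega_t\le M$, and $\xi'_t=1$ otherwise. As $\omega_t$ is determined by $Z_{t+1}$, we have $\mathbb E_t\xi'_t=1$ and $\mathbb E_t(\xi'_t)^2\le M$. We follow the usual lower-tail argument for nonnegative variables [8]. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

$$\mathbb E_te^{\nu(1-\xi'_t)}\le e^{\nu^2M/2}\qquad(\nu>0).$$

Iterate this over $t\in A_p$, take $\nu=\eta/M$, and apply Markov's inequality and a union bound over $p$. The result is

$$\mathbb P\Big(\sum_{t\in A_p}\xi'_t\le(1-\eta)k\text{ for some }p\Big)\le qe^{-\eta^2k/(2M)}\le qe^{-q\Lambda}\le\frac1{8R}.\tag{A7}$$

On $G$, outside the events in (A6) and (A7), every $p$ satisfies

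$$\sum_{t\in A_p}\xi_t\ge\sum_{t\in A_p}\xi'_t-\alpha k\ge\gamma k.$$

Therefore $\mathbb P(G\cap B)\le1/(4R)$. ∎

We now iterate Lemma 2. Start from $L(x)=\frac12+|x-c_0|/R$, where $c_0$ is the midpoint of $J$. This floor is at most $1$ on $J$, so it is valid at time $0$.

Write $\mu=\min_JL$. As long as $\theta<1$ and $\mu<R/2$, take the next block and choose the largest $\lambda\in(0,1]$ such that

$$\lambda f\le L\ \text{ on }J,\qquad\theta+\kappa\le1.$$

Replace $L$ by $L+\lambda f-\kappa/4$, which has slope $\theta+\kappa$. The values of $\kappa$ add up to at most $1$, so the constant term stays at least $1/4$. The new function is therefore a floor, and by Lemma 2 it is valid at the end of the block.

A block with $\lambda=1$ raises the slope by $\gamma\beta m(1-1/q)$. Such blocks last at most $1/(\gamma\beta(1-1/q))$ steps in total. At most one block ends with slope exactly $1$. In every remaining block, $\lambda f(y)=L(y)$ for some $y\in J$. Call these blocks *saturated*.

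To count them, consider $\Phi=\theta(\mu+\theta/4)$. A block changes the first factor to $\theta+\kappa$ and the second to $\min_J(L+\lambda f)+\theta/4$, so neither factor decreases. In a saturated block with $\kappa\ge\theta/4$, the first factor is multiplied by at least $5/4$. In a saturated block with $\kappa<\theta/4$, the function $\lambda f$ is $\kappa$-Lipschitz, so (A3) gives

$$L(x)+\lambda f(x)\ge L(x)+L(y)-\kappa|x-y|\ge\tfrac34(L(x)+L(y))\ge\tfrac32\mu\qquad(x\in J).$$

Since $\theta/4\le1/4\le\mu$, the second factor is then multiplied by at least $5/4$.

Initially $\Phi\ge1/(2R)$, and $\Phi\le R$ at the start of every block. Hence there are at most $1+\log_{5/4}(2R^2)$ saturated blocks. The procedure therefore ends, and consensus follows within one more step. Since $3+\log_{5/4}(2R^2)\le9\Lambda$, we obtain

$$T_c\le\frac1{\gamma(1-1/q)\beta}+9\Lambda m.\tag{A8}$$

For (a), take $q=2$, $\alpha=4/5$ and $\eta=1/10$. Then $\gamma(1-1/q)=1/20$, $M=O(\Lambda^5)$ and $m=O(\Lambda^6)$.

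For (b), take $q=\lceil6/\varepsilon\rceil$ and $\alpha=\eta=1/q$. Then $\gamma(1-1/q)\ge1-3/q\ge1/(1+\varepsilon)$. Because $\Lambda\ge\ln16>e$, we also have

$$9\Lambda m\le27q^4\Lambda^2(42e\Lambda^2)^{q^2}\le\Lambda^{C/\varepsilon^2}$$

for an absolute constant $C$. ∎

**Proof of Theorem 2:** We keep the normalization (A1) and put $Q=9(n+1/\beta)/\beta$. Suppose that for some $\theta\in[0,1)$ all the numbers

$$H_{ij}=\sigma_i+\sigma_j-\theta|x_i-x_j|$$

are nonnegative at time $t$. We show that the same holds at time $t+2$ with $\theta+1/Q$ in place of $\theta$. Starting from $\theta=0$, we then reach $\theta\ge1$ by time $2\lceil Q\rceil$. At that point all investors are neighbors, so $T_c\le2Q+3$, which is (9).

For any time $t'$, let $(U,V)$ be any random pair whose marginals are uniform on $N_i(t')$ and $N_j(t')$. By convexity,

$$H_{ij}(t'+1)\ge\mathbb EH_{UV}(t')+\beta|x_i(t')-g(t')|+\beta|x_j(t')-g(t')|.\tag{A9}$$

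In particular, nonnegativity persists. Let $D$ be the spread of the opinions at time $t$. Some investor $w$ has $|x_w(t)-g(t)|\ge D/2$, so

$$H_{vw}(t+1)\ge\beta D/2\qquad\text{for all }v.\tag{A10}$$

Below, unprimed quantities refer to time $t+1$ and primed ones to time $t+2$. Fix $i,j$ and write $H'=H'_{ij}$. We must show that $|x'_i-x'_j|\le QH'$.

If $w\in N_i\cup N_j$, then (A9) and (A10) give $H'\ge\beta D/(2n)$. This suffices, because $|x'_i-x'_j|\le D$ and $2n/\beta\le Q$.

Assume now that $w\notin N_i\cup N_j$. From (A9) we have

$$|x_i-x_j|\le H'/\beta,\qquad H_{ij}\le nH',\qquad\frac1{|N_j|}\sum_{v\in N_j}H_{iv}\le nH'.\tag{A11}$$

The first inequality uses the input terms. The second uses a coupling with $\mathbb P(U=i,V=j)\ge1/n$, which exists because $i\in N_i$ and $j\in N_j$. The third uses independent $U$ and $V$.

Since $w\notin N_j$, (A10) gives

$$|x_j-x_w|/r_j>\sigma_j+\sigma_w\ge(\theta+\beta/2)|x_j-x_w|,$$

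so $1/r_j-\theta>\beta/2$. For $v\in N_j$, it follows from (1) and the triangle inequality that

$$\tfrac\beta2|x_v-x_j|\le H_{jv}\le H_{iv}+H_{ij}+2\theta|x_i-x_j|.$$

Averaging over $v$ and using (A11), we get $|x'_j-x_j|\le4(n+1/\beta)H'/\beta$. The same bound holds for $|x'_i-x_i|$. Adding these two bounds to $|x_i-x_j|\le H'/\beta$ gives $|x'_i-x'_j|\le QH'$. ∎

**Proof of Theorem 3:** We use the following consequence of Chazelle's $s$-energy bound [3, Theorem 1.1], taken with $s=1$ and $\rho=1/n$.

**Lemma 3:** Let $n\ge2$ points start in an interval of length $D$ and evolve by (2), where the sets $N_i(t)$ are the neighborhoods in an arbitrary sequence of undirected graphs with self-loops. Then the sum over all $t$ of the length of the longest edge at time $t$ is at most $(3n)^{n-1}D$. ∎

Rescale the uncertainties so that all $r_i=1$. The neighbor relation is symmetric. Call a time *open* if the relation is not transitive at that time. We first show by induction on $n$ that, for arbitrary nonnegative inputs, there are at most $F_n=(3n^2)^n$ open times. The device of a growing set used below goes back to [7] and [2].

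The claim is clear if $n=1$ or if the initial spread $D$ is zero. Otherwise, call a stretch of consecutive times a *waiting period* if no edge joins some fixed nonempty proper set of investors to its complement. During such a period the two parts evolve as separate networks. By induction, the period contains at most $2F_{n-1}$ open times.

Split the investors at the largest gap between their initial opinions, and wait for the first edge across this split. The gap does not shrink in the meantime. That edge therefore has length at least $D/n$, and one of its endpoints $v$ has $\sigma_v\ge D/(2n)$.

At that time put $S=\{v\}$. Repeatedly wait for an edge leaving $S$, and add its outer endpoint to $S$ after the step. While we wait, $\min_{i\in S}\sigma_i$ does not decrease. At an enlargement it falls by a factor of at most $n$, since each member of the new set has a neighbor in the old set. After $n-1$ enlargements, all uncertainties are at least $D/(2n^n)$, and they remain so.

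This process involves at most $n$ waiting periods and $n-1$ further steps. If a waiting period is infinite, there is nothing after it to count. Otherwise, at each later open time, two non-neighbors have a common neighbor. They are more than $D/n^n$ apart, so some edge is longer than $D/(2n^n)$. By Lemma 3 this happens at most $2n^n(3n)^{n-1}$ times. The total number of open times is thus at most

$$2nF_{n-1}+n+2n^n(3n)^{n-1}\le\frac5{3n}F_n\le F_n.$$

Now use Local Reference. Investors with the same state $(x_i,\sigma_i)$ have equal states at all later times. Suppose that neither $t$ nor $t+1$ is open. The neighbor relation at time $t$ divides the investors into classes. Members of a class have equal opinions at time $t+1$, so they are neighbors at that time. By transitivity they have the same neighborhood, and hence the same input. Their states are therefore equal at time $t+2$.

Consequently, either the number of distinct states drops between $t$ and $t+2$, or every class at time $t$ already consists of identical states. In the second case all inputs vanish, and the network is at a fixed point of the stated form.

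Among the first $F_n+n$ pairs of times $(0,1),(2,3),\dots$, at most $F_n$ contain an open time, and at most $n-1$ produce a drop. A fixed point is therefore reached by time $2(F_n+n)\le3F_n$. ∎

## References

[1] Bhattacharyya, A., M. Braverman, B. Chazelle and H.L. Nguyen, "On the Convergence of the Hegselmann-Krause System," *Proc. 4th Innovations in Theoretical Computer Science*: 61-66, 2013.

[2] Chazelle, B., "The Total s-Energy of a Multiagent System," *SIAM J. Control and Optimization* 49: 1680-1706, 2011.

[3] Chazelle, B., "A Sharp Bound on the s-Energy and Its Applications to Averaging Systems," *IEEE Trans. on Automatic Control* 64, 2019; arXiv:1802.01207.

[4] Etesami, S.R. and B. Touri, "Heterogeneous Hegselmann-Krause Dynamics Need Not Converge," arXiv:2610.20783, 2026.

[5] Hegselmann, R. and U. Krause, "Opinion Dynamics and Bounded Confidence: Models, Analysis, and Simulation," *Journal of Artificial Societies and Social Simulation* 5(3), 2002.

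[6] Li, G.J., J. Luo and M.A. Porter, "Bounded-Confidence Models of Opinion Dynamics with Adaptive Confidence Bounds," *SIAM J. Applied Dynamical Systems* 24(2): 994-1041, 2025.

[7] Lorenz, J., "A Stabilization Theorem for Dynamics of Continuous Opinions," *Physica A* 355: 217-223, 2005.

[8] Maurer, A., "A Bound on the Deviation Probability for Sums of Non-Negative Random Variables," *J. Inequalities in Pure and Applied Mathematics* 4(1), 2003.

[9] Mirtabatabaei, A. and F. Bullo, "Opinion Dynamics in Heterogeneous Networks: Convergence Conjectures and Theorems," *SIAM J. Control and Optimization* 50: 2763-2785, 2012.

[10] Mohajer, S. and B. Touri, "On Convergence Rate of Scalar Hegselmann-Krause Dynamics," arXiv:1211.4189, 2012.

[11] Proskurnikov, A.V. and I. Zabarianska, "Cycles of Arbitrary Period in Multidimensional Heterogeneous Hegselmann-Krause Dynamics," arXiv:2611.21656, 2026.

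[12] Wang, L.X., "Modeling Stock Price Dynamics with Fuzzy Opinion Networks," arXiv:1602.06213, 2016.

[13] Wang, L.X., "Hierarchical Fuzzy Opinion Networks: Top-Down for Social Organizations and Bottom-Up for Election," arXiv:1901.00441, 2019.

[14] Wang, L.X. and J.M. Mendel, "Fuzzy Opinion Networks: A Mathematical Framework for the Evolution of Opinions and Their Uncertainties Across Social Networks," arXiv:1602.06508, 2016.

[15] Ye, Q. and A. Goel, "A Hegselmann-Krause Chain with Cubic Freezing Time," arXiv:2612.23998, 2026.
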